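# Optimal Regret for Budgeted Multi-Armed Bandits, Uniformly over Global, Individual and Submodular Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Xu (JAIR, 2025) proved $O(\ln B)$ regret bounds for stochastic bandits with one budget $B$ and fixed or variable costs. They asked whether the dependence on the smallest density gap can be improved, whether the minimum mean cost must be known, and how to handle individual budgets for the arms. We answer these questions with one index algorithm, which works whenever a monotone submodular function limits the spending on each set of arms.

Our main result is a formula for the optimal regret, with matching upper and lower bounds for the standard outcome models. The bounds hold **uniformly over all budgets**. The budgets need not be large, proportional or nondegenerate, and the additive constant in the upper bound does not depend on them. With one budget, the coefficient of $\ln B$ is optimal and at most $1/16$ of that of Xu and Xu. With several budgets, $\ln B$ is replaced by logarithms of the budgets that better arms leave over. We also prove an explicit bound that is free of the minimum cost and gives worst-case regret of order $\sqrt{KB}$ for $K$ arms of bounded density.

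## 1. Introduction

In a budgeted Multi-Armed Bandit (MAB) problem, each pull earns a reward and uses part of a budget. Applications often have several budgets of very different sizes. A crowdsourcing platform has a total budget and a payment limit for each worker. An advertiser has limits for an account, its campaigns and their keywords. We determine the cost of learning in all these cases.

**Arms.** There is a set $J$ of $K$ arms. Each pull of arm $j$ reveals an independent reward–cost pair $(V,C)\in[0,1]^2$ with unknown law $\nu_j$. Its means are $v_j$ and $c_j>0$, and its density is $\rho_j=v_j/c_j$. We assume $\rho_*=\max_j\rho_j>0$, since otherwise there is no regret.

The learner knows only that $\nu_j$ belongs to a given weakly closed set $\mathcal M_j$ of laws. This may be the set of all laws on $[0,1]^2$, so we need neither independence of rewards and costs nor a lower bound $\lambda$ on the mean costs. We call $\nu=(\nu_j)_j$ an *instance*.

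**Budgeted MAB with Submodular Budgets** (BMAB-SB). A *budget system* is a known monotone submodular function $f:2^J\to[0,\infty)$ with $f(\emptyset)=0$ and $B\doteq f(J)>0$. The spending vector $x$ starts at zero and must stay in
$$P_f=\{x\ge0:\ x(A)\le f(A)\text{ for all }A\subseteq J\},\qquad x(A)\doteq\sum_{j\in A}x_j .$$
The *residual budget* of arm $j$ is $r_j(x)=\min_{A\ni j}(f(A)-x(A))$. The arm is *available* while $r_j(x)>0$.

A pull with cost $C\le r_j(x)$ earns $V$ and adds $C$ to $x_j$. A more expensive pull earns nothing and adds $r_j(x)$, which makes the arm unavailable. A policy may stop at any time. Its regret $R$ is $\mathrm{OPT}$ minus its expected reward, where $\mathrm{OPT}$ is the best expected reward of a policy that knows $\nu$.

The model includes the following cases.

- **One budget:** $f(A)=B$ for $A\ne\emptyset$. This gives the variable-cost problem BMAB-VC (Ding et al., 2013). After rescaling costs into $[0,1]$, it also gives the fixed-cost problem BMAB-FC (Tran-Thanh et al., 2012).
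- **A global budget and individual budgets:** $f(A)=\min(B,\sum_{j\in A}B_j)$, where $B\le\sum_jB_j$.
- **Nested budgets:** limits on groups of arms, any two of which are disjoint or nested.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $f(A\mid G)$ | $f(A\cup G)-f(G)$; we write $j$ for $\{j\}$ |
| $G(u)$ | Set of arms with density greater than $u$ |
| $N_j,\ X_j$ | Final number of pulls and final spending of arm $j$ |
| $S_{j,n},\ T_{j,n}$ | Total reward and total cost in the first $n$ outcomes of arm $j$ |
| $v(\mu),\ c(\mu)$ | Mean reward and mean cost under a law $\mu$ |
| $\sigma^2$ | $\rho_*(1+\rho_*)$ |

## 2. Main Techniques

The budget-based framework of Xu and Xu (2025) uses Wald's identity to charge $\rho_*-\rho_j$ for each unit spent on arm $j$. With several budgets, a unit spent on $j$ may displace any of several better arms, or none. We therefore account for the spending separately at each density level.

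**A Decomposition by Density Levels.** Order the arms by nonincreasing density and put $x_j^*=f(j\mid\text{arms preceding }j)$. This greedy vector lies in $P_f$ (Edmonds, 1970). By telescoping, $x^*(G(u))=f(G(u))$ for every $u$.

**Lemma 1.** *For every policy,*
$$\Big|R-\mathbb E\int_0^{\rho_*}\big[f(G(u))-X(G(u))\big]\,du\Big|\le K(1+\rho_*),$$
*and the integrand is nonnegative.*

*Proof.* The integrand is nonnegative because $X\in P_f$. The integral equals $\sum_j\rho_j(x_j^*-X_j)$.

Since $c_j>0$, we have $\mathbb EN_j<\infty$. The event $\{N_j\ge n\}$ is independent of the $n$th outcome of arm $j$, so $\mathbb ES_{j,N_j}=v_j\mathbb EN_j$ and $\mathbb ET_{j,N_j}=c_j\mathbb EN_j$. Each arm has at most one unaffordable pull, and $X_j\le T_{j,N_j}\le X_j+1$. Hence the expected reward minus $\sum_j\rho_j\mathbb EX_j$ lies in $[-K,K\rho_*]$.

Exhausting the arms in the greedy order produces $X=x^*$. Thus $\mathrm{OPT}-\sum_j\rho_jx_j^*$ lies in the same interval. Subtracting gives the claim. □

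**An Exchange Inequality.** The next lemma separates two causes of a shortfall on the good arms. Worse arms may have spent more than the good arms would leave over, or good arms may still have budget available.

**Lemma 2.** *Let $x\in P_f$ and suppose $x^*(G)=f(G)$. Then*
$$f(G)-x(G)\le\max_{A\subseteq J\setminus G}\big[x(A)-f(A\mid G)\big]+\sum_{k\in G}\min(r_k(x),x_k^*).$$
*The maximum is at most $\sum_{j\notin G}(x_j-x_j^*)_+$.*

*Proof.* Call a set tight if its constraint holds with equality. For each $k\in G$ with $x_k<x_k^*$ in turn, raise coordinate $k$ until it equals $x_k^*$ or $k$ belongs to a tight set. The increase is at most $\min(r_k(x),x_k^*)$. Let $x'\in P_f$ be the result.

By submodularity, the union $Q$ of all tight sets of $x'$ is tight. Put $A=Q\setminus G$. Every $k\in G\setminus Q$ has $x'_k\ge x_k^*$, so
$$\begin{aligned}
x'(G)&\ge f(Q)-x(A)+x^*(G\setminus Q)\\
&\ge f(Q)-x(A)+f(G)-f(G\cap Q)\ \ge\ f(G\cup A)-x(A).
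\end{aligned}$$
This proves the first claim. The second follows from $f(A\mid G)=f(A\cup G)-x^*(G)\ge x^*(A)$. □

## 3. Main Contributions

Our algorithm RB, defined in Section 4, sets each arm's confidence level according to its residual budget. It has a parameter $\kappa\in[1,K]$. Theorems 1 and 2 hold for every choice of $\kappa$.

### 3.1 An Explicit Regret Bound

Let $J^+=\{k:\rho_kx_k^*>0\}$ be the arms that contribute to the greedy solution. Let $J^-$ be the arms $j$ such that $x_j^*<f(j)$ and $\rho_j<\rho_k$ for some $k\in J^+$. For $j\in J^-$ and $k\in J^+$, define the gaps
$$d_j=\min\{\rho_i-\rho_j:i\in J^+,\ \rho_i>\rho_j\},\qquad
g_k=\rho_k-\max\big(\{0\}\cup\{\rho_i:i\in J^-,\ \rho_i<\rho_k\}\big).$$
Put $m_j=\min(f(j),B/\kappa)$ and $w_k=\max(1,\kappa x_k^*/B)$. Note that $w_k\le K$ and $\sum_kw_k\le2K$.

**Theorem 1.** *Let $\Delta\ge0$, $\bar d_j=\max(d_j,\Delta)$ and $\bar g_k=\max(g_k,\Delta)$. For every instance and budget system, the regret of* RB *is at most*
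$$\Delta B+\sum_{j\in J^-}\frac{32\sigma^2}{\bar d_j}\Big(3+\ln\Big(1+\frac{m_j\bar d_j^{\,2}}{16\sigma^2}\Big)\Big)+\sum_{k\in J^+}\frac{1024\,w_k\sigma^2}{\bar g_k}+K(1+4\rho_*).$$
*For $\kappa=K$, the regret is at most $96\,\sigma\sqrt{KB}+K(1+4\rho_*)$.*

**Comparison with the Work (Xu & Xu, 2025).** Consider one budget and take $\kappa=1$, $\Delta=0$. Then $d_j=\rho_*-\rho_j$, and the second sum has one term, with weight $w_k=1$. With $\alpha_j=c_jd_j$, their Theorem 2 gives arm $j$ the coefficient
$$H_j=\frac{8(2+\alpha_j)^2}{\alpha_jc_j^2}\ \ge\ \frac{8(1+\rho_*)^2}{c_jd_j}\tag{1}$$
in front of $\ln B$. The inequality uses $c_j(1+\rho_*)=c_j+v_j+\alpha_j\le2+\alpha_j$.

Our coefficient $32\sigma^2/d_j$ is at most $4c_jH_j$. For bounded densities, the whole factor $c_j^{-3}$ disappears. Their bound diverges as a gap tends to zero, whereas ours stays bounded when $\Delta>0$. The order $\sqrt{KB}$ is necessary already for unit costs (Auer et al., 2002). Our numerical constants are not optimized, and the next theorem supplies the sharp leading term.

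### 3.2 The Optimal Regret for Every Budget System

For $\rho>0$, let $\mathcal M_j(\rho)=\{\mu\in\mathcal M_j:v(\mu)\ge\rho\,c(\mu)\}$. For $\rho>\rho_j$, put
$$\mathcal K_j(\rho)=\inf_{\mu\in\mathcal M_j(\rho)}\mathrm{KL}(\nu_j,\mu).$$
This is positive by Pinsker's inequality. We use $\inf\emptyset=\infty$ and $1/\infty=0$.

Let $\rho_{(1)}>\dots>\rho_{(M)}$ be the distinct densities. Put $G_0=\emptyset$, $G_i=\{j:\rho_j\ge\rho_{(i)}\}$, and $\delta_i=\rho_{(i)}-\rho_{(i+1)}$ for $i<M$. For real $\epsilon$ and $j\notin G_i$, define
$$e_{j,i}(\epsilon)=\max_{1\le l\le i}\Big(\frac{c_j}{\mathcal K_j(\rho_{(l)})}+\epsilon\Big)\ln\big(1+f(j\mid G_{l-1})\big),$$
$$L_i(\epsilon)=\max_{A\subseteq J\setminus G_i}\Big[\sum_{j\in A}e_{j,i}(\epsilon)-f(A\mid G_i)\Big],\qquad
\mathcal L_f(\epsilon)=\sum_{i=1}^{M-1}\delta_iL_i(\epsilon).$$

If arm $j$ had density just above $\rho_{(l)}$, it would deserve a budget of $f(j\mid G_{l-1})$. The quantity $e_{j,i}(0)$ is the spending needed to rule out these possibilities. Then $L_i(0)$ is the part of that spending which does not fit into the budget left by $G_i$.

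**Theorem 2.** *For every instance and every $\epsilon>0$, there is a constant $\Gamma$ such that, for all budget systems $f$, the regret of* RB *satisfies*
$$R\le\mathcal L_f(\epsilon)+\Gamma .$$

Define $\mathcal K_j^>$ and $\mathcal L_f^>$ in the same way, using the strict inequality $v(\mu)>\rho\,c(\mu)$.

**Theorem 3.** *For every instance $\nu$ and every $\epsilon>0$, there are a constant $\Gamma$ and a finite set $\mathcal A$ of instances such that, for all budget systems $f$ and all policies,*
$$R_\nu\ge\mathcal L_f^>(-\epsilon)-\Gamma\ln\Big(2+\max_{\nu'\in\mathcal A}R_{\nu'}\Big).$$
*Here $R_{\nu'}$ is the regret of the same policy on the instance $\nu'$ with the same $f$.*

Suppose $\mathcal K_j=\mathcal K_j^>$ at the relevant densities, which Lemma 3 below verifies for the standard models. Take **any** sequence of budget systems with $B\to\infty$. Since $|\mathcal L_f(\epsilon)-\mathcal L_f(0)|\le|\epsilon|K\rho_*\ln(1+B)$, the two theorems give
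$$R(\mathrm{RB})=\mathcal L_f(0)+o(\ln B).$$
Moreover, every policy with regret $B^{o(1)}$ on each instance has regret at least $\mathcal L_f(0)-o(\ln B)$.

**Comparison with Earlier Work on One Budget.** Here $f(j\mid G_l)=0$ for $l\ge1$, so
$$\mathcal L_f(0)=\sum_{j:\rho_j<\rho_*}\frac{\alpha_j}{\mathcal K_j(\rho_*)}\,\ln(1+B).$$
Watanabe et al. (2017) obtained the optimal coefficient for Bernoulli rewards and costs. Cayci et al. (2020) proved a lower bound of this type and matched it up to a constant factor for Gaussian pairs. Xu and Xu (2025) have the coefficients $8/\alpha_j$ for BMAB-FC and $H_j$ for BMAB-VC. Lemma 3 shows that ours are smaller by a factor of at least 16.

**Lemma 3.** *(1) With one budget, $\alpha_j/\mathcal K_j(\rho_*)\le H_j/16$. If the cost of arm $j$ is fixed and known, then $\alpha_j/\mathcal K_j(\rho_*)\le1/(2\alpha_j)$.*

*(2) Let $\rho>\rho_j$. Then $\mathcal K_j(\rho)=\mathcal K_j^>(\rho)$ if $\mathcal M_j$ consists of all laws, all product laws, all products of Bernoulli laws, or all laws with a given fixed cost. The same holds for all product laws with mean cost at least $\lambda$, provided $\rho\ne1/\lambda$.*

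*Proof.* (1) The variable $V-\rho_*C$ has mean $-\alpha_j$ under $\nu_j$ and nonnegative mean under each $\mu\in\mathcal M_j(\rho_*)$. Its range has length $1+\rho_*$, or length 1 for a fixed cost. Pinsker's inequality gives $\mathcal K_j(\rho_*)\ge2\alpha_j^2/(1+\rho_*)^2$ and $\mathcal K_j(\rho_*)\ge2\alpha_j^2$, respectively. Now use (1).

(2) Take $\mu\in\mathcal M_j$ with $v(\mu)=\rho\,c(\mu)$ and $\mathrm{KL}(\nu_j,\mu)<\infty$. Then $\nu_j\ll\mu$, so $c(\mu)>0$. If $v(\mu)<1$, independently replace the reward by 1 with probability $t$. If $v(\mu)=1$, replace the cost by 0 with probability $t$ instead. The second case cannot occur for a fixed cost, since it would force $\nu_j=\mu$.

For small $t>0$, the new law $\mu_t$ is in $\mathcal M_j$ and has density above $\rho$. Since $\mu_t\ge(1-t)\mu$, we have $\mathrm{KL}(\nu_j,\mu_t)\le\mathrm{KL}(\nu_j,\mu)-\ln(1-t)$. Let $t\downarrow0$. □

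**Comparison with Earlier Work on Individual Budgets.** Rangi and Franceschetti (2018) obtained logarithmic regret for fixed costs with limits on the number of pulls. Combes et al. (2015) obtained optimal coefficients for Bernoulli advertising models in which the budgets are fixed fractions of a time horizon. Two examples show what changes when the budgets are not proportional.

First, take two arms with $\rho_1>\rho_2$, $B_1=B$ and $B_2\le B$. Then
$$\mathcal L_f(0)=\frac{c_2(\rho_1-\rho_2)}{\mathcal K_2(\rho_1)}\ln(1+B_2),$$
and the bound in Theorem 2 does not depend on $B$ at all.

Second, take $\rho_1>\rho_2>\rho_3$, $B_1=B-s$ and $B_2=B_3=B$. With $\ell=\ln(1+B)$,
$$\mathcal L_f(0)=\delta_1\Big(\frac{c_2\ell}{\mathcal K_2(\rho_1)}+\frac{c_3\ell}{\mathcal K_3(\rho_1)}-s\Big)_++\delta_2\,c_3\max\Big(\frac{\ell}{\mathcal K_3(\rho_1)},\frac{\ln(1+s)}{\mathcal K_3(\rho_2)}\Big).$$
The first term changes when $s$ is of order $\ln B$. The second depends on the exponent $a$ when $s=B^a$ with $0<a<1$. In all these cases $B_1/B\to1$. Thus the limiting proportions of the budgets do not determine the optimal coefficient.

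## 4. Main Algorithm

We use two measures of evidence that an arm's density is below a level $\rho>0$. The first depends only on total reward and total cost. Let
$$I(p,\rho)=\int_p^\rho\frac{u-p}{u(1+u)}\,du=p\ln\frac p\rho+(1+p)\ln\frac{1+\rho}{1+p}.$$
Writing $S=S_{j,n}$ and $T=T_{j,n}$, put
$$Y_{j,n}(\rho)=\begin{cases}T\exp\big(\tfrac12T\,I(S/T,\rho)\big)&\text{if }T>0\text{ and }S\le\rho T,\\0&\text{otherwise.}\end{cases}$$

The second uses the empirical law $\hat\nu_{j,n}$ of the first $n$ outcomes. Partition $[0,1]^2$ into a $q_n\times q_n$ grid of equal squares, where $q_n=\lceil n^{1/3}\rceil$. Let $[\mu]_n$ be the law obtained from $\mu$ by moving each point to the center of its square. Put
$$W_{j,n}(\rho)=(n+1)^{-q_n^2-2}\exp\Big(n\inf_{\mu\in\mathcal M_j(\rho)}\mathrm{KL}\big([\hat\nu_{j,n}]_n,[\mu]_n\big)\Big).$$

Let $Z_{j,n}=\max(Y_{j,n},W_{j,n})$ for $n\ge1$, and $Z_{j,0}=0$. When arm $j$ is available and has been pulled $n$ times, call $\rho$ *plausible* for $j$ if
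$$Z_{j,n}(\rho)<\min\big(r_j(x),\,B/\kappa\big).\tag{2}$$
Since $Z_{j,n}$ is nondecreasing in $\rho$, the plausible levels form an initial interval of $(0,\infty)$, possibly empty. These intervals are totally ordered by inclusion.

> **Algorithm 1: The Residual-Budget Algorithm (RB).**
>
> **While** some arm is available **do**: pull an available arm whose interval of plausible levels is largest, breaking ties by label.

**Remarks.** (1) With a global budget and individual budgets, $r_j(x)=\min(B-x(J),\,B_j-x_j)$.

(2) Theorem 1 remains valid if $W_{j,n}$ is omitted. This statistic is needed only for Theorem 2, and the cost of computing it depends on $\mathcal M_j$.

(3) Let $\tau(\rho)$ be the first time at which $\rho$ is plausible for no available arm, and let $X^\rho$ be the spending vector at that time. This time is no later than termination. Every arm pulled before $\tau(\rho)$ satisfies (2) when it is chosen. Also, $\tau(\rho)$ is nonincreasing in $\rho$.

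## 5. Regret Analysis for the Explicit Bound

This section proves Theorem 1. The integral formula for $I$ gives
$$I(p,\rho)\ge\frac{(\rho-p)^2}{2\sigma^2}\qquad\text{for }p,\rho\in[0,\rho_*],\tag{3}$$
$$I(p,\rho')\ge I(p,\rho)+I(\rho,\rho')\qquad\text{for }p\le\rho\le\rho'.\tag{4}$$
We first bound deviations in terms of spending rather than pulls. This is what removes $\lambda$.

**Lemma 4.** *For $t>0$ and $0\le p\le\rho_j$,*
$$\Pr[\exists n:\ T_{j,n}\ge t,\ S_{j,n}\le pT_{j,n}]\le e^{-tI(p,\rho_j)}.$$
*For $p>\rho_j$, the same bound holds with $S_{j,n}\ge pT_{j,n}$.*

*Proof.* Assume first that $p,\rho_j>0$. Put $a=(1+\rho_j)/(1+p)$ and $b=ap/\rho_j$. Then $a-1=-\rho_j(b-1)$, so $(a-1)(b-1)\le0$. By convexity,
$$a^Cb^V\le\big(1+(a-1)C\big)\big(1+(b-1)V\big)\le1+(b-1)(V-\rho_jC).$$
The right side has mean one. Hence $a^{T_{j,n}}b^{S_{j,n}}$ is a nonnegative supermartingale starting at one.

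We have $\ln a+p\ln b=I(p,\rho_j)$, and $\ln b$ has the sign of $p-\rho_j$. On either stated event the supermartingale therefore reaches $e^{tI(p,\rho_j)}$, and Ville's maximal inequality applies.

The case $p=0$ follows by letting $p\downarrow0$. If $\rho_j=0$, all rewards vanish and the claims are immediate. □

**Lemma 5.** *If $0<\rho<\rho_k$, then*
$$\mathbb E\min\big(r_k(X^\rho),x_k^*\big)\le w_k\Big(1+\frac{32\sigma^2}{(\rho_k-\rho)^2}\Big).$$

*Proof.* Let $Z^*=\sup_nZ_{k,n}(\rho)$. At time $\tau(\rho)$, either $k$ is unavailable or (2) fails. In both cases $\min(r_k(X^\rho),B/\kappa)\le Z^*$. This implies $\min(r_k(X^\rho),x_k^*)\le w_kZ^*$, so it suffices to bound $\mathbb EZ^*$.

The law $[\hat\nu_{k,n}]_n$ has at most $(n+1)^{q_n^2}$ possible values. Each value $\pi$ has probability at most $\exp(-n\,\mathrm{KL}(\pi,[\nu_k]_n))$ (Cover & Thomas, 2006, Section 11.1). Since $\nu_k\in\mathcal M_k(\rho)$, we get $\mathbb EW_{k,n}(\rho)\le(n+1)^{-2}$. Thus $\mathbb E\sup_nW_{k,n}(\rho)\le1$.

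For $Y$, put $\iota=I(\rho,\rho_k)$. For $t>0$, let
$$\xi_t=\sup\{I(S_{k,n}/T_{k,n},\rho):\ T_{k,n}\ge t,\ S_{k,n}\le\rho T_{k,n}\},$$
with $\sup\emptyset=-\infty$. Lemma 4 gives $\Pr[\xi_t\ge0]\le e^{-t\iota}$. We also have $\Pr[\xi_t>z]\le e^{-t(z+\iota)}$ for $z\ge0$. Indeed, $I(\cdot,\rho)$ is continuous and decreasing on $[0,\rho]$. So either the event is empty, or we can apply Lemma 4 and (4) at the point $p\in[0,\rho]$ with $I(p,\rho)=z$.

Integrating these tails gives $\mathbb Ee^{2t\xi_t/3}\le3e^{-t\iota}$. Whenever $t\le T_{k,n}<4t/3$, we have $Y_{k,n}(\rho)\le\frac{4t}3e^{2t\xi_t/3}$. The mean of this upper bound is at most
$$4te^{-t\iota}\le16\int_{3t/4}^te^{-z\iota}\,dz.$$
Summing over $t=(4/3)^i$, $i\in\mathbb Z$, gives $\mathbb E\sup_nY_{k,n}(\rho)\le16/\iota$. Now apply (3). □

**Lemma 6.** *If $\rho_j<\rho\le\rho_*$ and $0<\beta\le(\rho-\rho_j)^2/(9\sigma^2)$, then*
$$\mathbb EX_j^\rho\le1+\frac{2+\ln(1+\beta m_j)}\beta .$$

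*Proof.* Put $p=\rho_j+(\rho-\rho_j)/3$ and $T^*=\sup\{T_{j,n}:n\ge0,\ S_{j,n}\ge pT_{j,n}\}$. Lemma 4 and (3) give $\Pr[T^*>t]\le e^{-\beta t/2}$, so $\mathbb ET^*\le2/\beta$.

Consider the last pull of $j$ before $\tau(\rho)$, if there is one. Suppose it follows $n$ earlier pulls of $j$, and write $T=T_{j,n}$. Then $X_j^\rho\le T+1$.

If $S_{j,n}\ge pT$, then $T\le T^*$. Otherwise $I(S_{j,n}/T,\rho)\ge2\beta$ by (3), so (2) gives $Te^{\beta T}<m_j$. Since $e^z-1\le ze^z$, this implies $T\le\ln(1+\beta m_j)/\beta$. Adding the two bounds proves the claim. □

*Proof of Theorem 1.* The integral in Lemma 1 is at most
$$\Delta B+\int_0^{\rho_*}\big[f(G(u+\Delta))-X(G(u))\big]\,du.$$
Fix $u\ge0$ and put $G=G(u+\Delta)$. If $G\cap J^+=\emptyset$, then $f(G)=0$ and the integrand is nonpositive. Otherwise let
$$u^+=\min_{k\in G\cap J^+}\rho_k,\qquad u^-=\max\big(\{0\}\cup\{\rho_j:j\in J^-,\ \rho_j\le u\}\big),\qquad\rho=\frac{u^-+3u^+}4.$$
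An arm $j\notin J^-$ with $\rho_j\le u$ has $x_j^*=f(j)\ge X_j^\rho$. Apply both parts of Lemma 2 to $X^\rho$, and move the spending on $G(u)\setminus G$ to the left side. Since $X\ge X^\rho$, we obtain
$$f(G)-X(G(u))\le\sum_{j\in J^-:\,\rho_j\le u}X_j^\rho+\sum_{k\in G\cap J^+}\min\big(r_k(X^\rho),x_k^*\big).\tag{5}$$
The arms in these two sums satisfy
$$\rho-\rho_j\ge\tfrac34(u^+-\rho_j)\ge\tfrac34\max(\bar d_j,\,u-\rho_j),$$
$$\rho_k-\rho\ge\tfrac14(\rho_k-u^-)\ge\tfrac14\max(\bar g_k,\,\rho_k-u).$$

Take expectations in (5), apply Lemmas 5 and 6, and integrate over $u$. The constant terms of the two lemmas contribute at most $3K\rho_*$. Put
$$\psi_j(z)=\frac{16\sigma^2}{z^2}\Big(2+\ln\Big(1+\frac{m_jz^2}{16\sigma^2}\Big)\Big).$$
The remaining contribution of $j\in J^-$ is at most
$$\bar d_j\psi_j(\bar d_j)+\int_{\bar d_j}^\infty\psi_j(z)\,dz\le\frac{32\sigma^2}{\bar d_j}\Big(3+\ln\Big(1+\frac{m_j\bar d_j^{\,2}}{16\sigma^2}\Big)\Big).$$
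Here we used that the logarithm in $\psi_j(z)$ exceeds its value at $\bar d_j$ by at most $2\ln(z/\bar d_j)$. The remaining contribution of $k\in J^+$ is at most
$$\int_0^\infty\frac{512\,w_k\sigma^2}{\max(\bar g_k,z)^2}\,dz=\frac{1024\,w_k\sigma^2}{\bar g_k}.$$
Adding the error term of Lemma 1 proves the first bound.

For $\kappa=K$, take $\Delta=48\sigma\sqrt{K/B}$. Each summand is decreasing in its gap, and $m_j\le B/K$. Since $\ln145<5$ and $\sum_kw_k\le2K$, the two sums total at most $(256+2048)K\sigma^2/\Delta=48\sigma\sqrt{KB}$. This also equals $\Delta B$, which proves the second bound. □

## 6. Regret Analysis for the Optimal Bound

This section proves Theorem 2. We first show that evidence against a worse arm grows at the optimal rate. The next lemma concerns only the arm's sequence of outcomes, so nothing in it depends on $f$.

**Lemma 7.** *Let $\rho>\rho_j$ and $a>c_j/\mathcal K_j(\rho)$. There are $p\in(0,\rho)$ and an integrable random variable $\Theta\ge0$ such that*
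$$T_{j,n}\le\Theta+a\ln\big(1+Z_{j,n}(p)\big)\qquad\text{for all }n\ge0.$$

*Proof.* Choose $h<\mathcal K_j(\rho)$ with $ah>c_j$. Let $\mathsf d$ be the 1-Wasserstein distance, which metrizes weak convergence of laws on $[0,1]^2$. We claim that, for all small enough $\eta>0$,
$$\mathrm{KL}(\pi,\pi')\ge h\quad\text{whenever }\mathsf d(\pi,\nu_j)\le\eta\text{ and }\mathsf d(\pi',\mu)\le\eta\text{ for some }\mu\in\mathcal M_j(\rho-\eta).\tag{6}$$
Otherwise, take counterexamples with $\eta\downarrow0$. The set $\mathcal M_j$ is weakly compact, so along a subsequence both $\mu$ and $\pi'$ converge to some $\mu_0\in\mathcal M_j(\rho)$, while $\pi\to\nu_j$. Relative entropy is jointly weakly lower semicontinuous (Dupuis & Ellis, 1997, Lemma 1.4.3). Hence $\mathrm{KL}(\nu_j,\mu_0)\le h$, a contradiction.

Fix $\eta\in(0,\rho)$ satisfying (6) and $c_j+\eta<ah$, and put $p=\rho-\eta$. Let $n_0$ be the last $n$ with $\mathsf d(\hat\nu_{j,n},\nu_j)>\eta/2$, or zero if there is none. The 1-Lipschitz functions vanishing at the origin have a finite $\eta/8$-net in the uniform norm. Hoeffding's inequality for this net shows that $\Pr[\mathsf d(\hat\nu_{j,n},\nu_j)>\eta/2]$ decays exponentially in $n$. Thus $\mathbb En_0<\infty$.

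There is a deterministic $n_1$ such that, for $n>n_1$, the grid map moves points by at most $\eta/2$ and
$$a\big(nh-(q_n^2+2)\ln(n+1)\big)\ge n(c_j+\eta).$$
For $n>\max(n_0,n_1)$, statement (6) then gives $a\ln W_{j,n}(p)\ge n(c_j+\eta)\ge T_{j,n}$. For all other $n$, use $T_{j,n}\le n$. So $\Theta=\max(n_0,n_1)$ works. □

*Proof of Theorem 2.* For $i<M$ and $j\notin G_i$, put $a_{j,i}=c_j/\mathcal K_j(\rho_{(i)})+\epsilon/2$. By Lemma 7 and the monotonicity of $Z$, there are levels $p_i\in(\rho_{(i+1)},\rho_{(i)})$ and one integrable $\Theta$ such that
$$T_{j,n}\le\Theta+a_{j,i}\ln\big(1+Z_{j,n}(p_i)\big)\qquad\text{for all }i<M,\ j\notin G_i,\ n\ge0.\tag{7}$$
Let $\tau_i=\tau(p_i)$, $x^i=X^{p_i}$ and $D_i=f(G_i)-x^i(G_i)\in[0,B]$. Put $\tau_0=0$, $x^0=0$ and $D_0=0$. The times $\tau_i$ are nondecreasing.

At termination all residual budgets vanish, so Lemma 2 with $G=J$ gives $X(J)=f(J)$. Since $X\ge x^i$, Lemma 1 yields
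$$R\le\Sigma+K(1+\rho_*),\qquad\Sigma\doteq\sum_{i=1}^{M-1}\delta_i\,\mathbb ED_i.\tag{8}$$
This settles the case $M=1$, so assume $M\ge2$.

Fix $i<M$ and $j\notin G_i$. The last pull of $j$ before $\tau_i$, if any, is chosen at a time in $[\tau_{l-1},\tau_l)$ for some $l\le i$. At that time $p_l$ is plausible for $j$. If $n$ is the number of earlier pulls of $j$, then
$$Z_{j,n}(p_l)<r_j(x^{l-1})\le f(G_{l-1}\cup\{j\})-x^{l-1}(G_{l-1})=f(j\mid G_{l-1})+D_{l-1}.$$
Let $a$ be the largest of the coefficients $a_{j,i}$. By (7) and $\ln(1+y+z)\le\ln(1+y)+\ln(1+z)$,
$$x_j^i\le1+\Theta+e_{j,i}(\epsilon/2)+a\sum_{l<i}\ln(1+D_l).$$

Insert this bound into Lemma 2 with $G=G_i$, and bound the residual terms by Lemma 5. We get
$$\mathbb ED_i\le L_i(\epsilon/2)+\Gamma_1+Ka\sum_{l<i}\mathbb E\ln(1+D_l),\tag{9}$$
where $\Gamma_1$ is independent of $f$ because $w_k\le K$.

Choose $\eta\in(0,1)$ so small that $a_{j,i}/(1-\eta)\le a_{j,i}+\epsilon/2$ for all $j$ and $i$. There is a constant $\Gamma_2$ with
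$$Ka\ln(1+z)\le\frac{\eta\min_l\delta_l}{\rho_*}\,z+\Gamma_2\qquad\text{for all }z\ge0.$$
Multiply (9) by $\delta_i$ and sum over $i$. Since $\sum_i\delta_i\le\rho_*$, we obtain
$$\Sigma\le\mathcal L_f(\epsilon/2)+\eta\Sigma+\Gamma_3,$$
with $\Gamma_3$ independent of $f$. The choice of $\eta$ and the inequality $f(A\mid G_i)\ge0$ give $\mathcal L_f(\epsilon/2)/(1-\eta)\le\mathcal L_f(\epsilon)$. Thus $\Sigma\le\mathcal L_f(\epsilon)+\Gamma_3/(1-\eta)$, and (8) completes the proof. □

## 7. Analysis of the Lower Bound

This section proves Theorem 3. Suppose $\nu'$ differs from $\nu$ only in that arm $j$ has law $\mu$. For an event $E$ determined by finitely many rounds, the change-of-measure inequality (Garivier et al., 2019) states that
$$\mathbb E_\nu[N_j]\,\mathrm{KL}(\nu_j,\mu)\ge\mathrm{kl}\big(\Pr\nolimits_\nu[E],\Pr\nolimits_{\nu'}[E]\big)\ge\Pr\nolimits_\nu[E]\ln\frac1{\Pr_{\nu'}[E]}-\ln2,\tag{10}$$
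where $\mathrm{kl}$ is the Bernoulli relative entropy. It extends to $E=\{X_j\le t\}$ by taking the decreasing limit of the events that the spending on $j$ after $n$ rounds is at most $t$.

**Lemma 8.** *Let $j\notin G_l$. Let $\mu\in\mathcal M_j$ satisfy $v(\mu)>\rho_{(l)}c(\mu)$ and $\mathrm{KL}(\nu_j,\mu)<\infty$. Define $\nu'$ as above and put $\gamma=c_j/\mathrm{KL}(\nu_j,\mu)$. There is a constant $\Gamma$ such that, for all $f$ and all policies,*
$$\mathbb E_\nu X_j\ge\gamma\ln\big(1+f(j\mid G_{l-1})\big)-\Gamma\ln(2+R_{\nu'}).$$

*Proof.* Since $\nu_j\ll\mu$, we have $c(\mu)>0$, so $\nu'$ is an instance. Put $s=f(j\mid G_{l-1})$ and $E=\{X_j\le s/2\}$. We may assume $s\ge1$ and $\mathbb E_\nu X_j\le\gamma\ln(1+s)$, since the claim is otherwise immediate. Markov's inequality gives
$$\Pr\nolimits_\nu[E]\ge1-2\gamma\ln(1+s)/s.$$

Under $\nu'$, the set $G'=G_{l-1}\cup\{j\}$ is exactly the set of arms with density above $u$, for all $u$ in some interval $[\rho_{(l)},\rho_{(l)}+\delta)$ with $\delta>0$. On $E$,
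$$f(G')-X(G')\ge f(G')-f(G_{l-1})-s/2=s/2.$$
Lemma 1 for $\nu'$ therefore gives $\Pr_{\nu'}[E]\le\Gamma_1(2+R_{\nu'})/s$, for a constant $\Gamma_1\ge1$ that depends only on $\nu'$.

Substituting into (10),
$$\mathbb E_\nu[N_j]\,\mathrm{KL}(\nu_j,\mu)\ge\ln s-\frac{2\gamma\ln(1+s)\ln s}s-\ln\big(2\Gamma_1(2+R_{\nu'})\big).$$
For $s\ge1$, the middle term is bounded and $\ln s\ge\ln(1+s)-\ln2$. The claim follows from $\mathbb E_\nu X_j\ge c_j\mathbb E_\nu N_j-1$. □

*Proof of Theorem 3.* For each pair $(j,l)$ with $j\notin G_l$ and $\mathcal K_j^>(\rho_{(l)})<\infty$, choose $\mu$ as in Lemma 8 with $\gamma\ge c_j/\mathcal K_j^>(\rho_{(l)})-\epsilon$. Let $\mathcal A$ consist of $\nu$ and the resulting instances. This set does not depend on $f$ or on the policy.

Put $\Lambda=\ln(2+\max_{\nu'\in\mathcal A}R_{\nu'})$, and let $e^>_{j,i}$ denote $e_{j,i}$ with $\mathcal K_j^>$ in place of $\mathcal K_j$. Lemma 8 gives
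$$\mathbb E_\nu X_j\ge e_{j,i}^>(-\epsilon)-\Gamma_2\Lambda\qquad\text{for all }j\notin G_i.$$
Pairs with infinite divergence need no alternative instance, because their terms in $e^>_{j,i}(-\epsilon)$ are nonpositive.

For every $A\subseteq J\setminus G_i$, the constraint on $A\cup G_i$ gives
$$f(G_i)-X(G_i)\ge X(A)-f(A\mid G_i).$$
Take expectations, maximize over $A$, multiply by $\delta_i$, and sum over $i<M$. Lemma 1 yields
$$R_\nu\ge\mathcal L_f^>(-\epsilon)-K\rho_*\Gamma_2\Lambda-K(1+\rho_*).$$
Since $\Lambda\ge\ln2$, the theorem follows. □

## 8. Other Related Work

Heyden et al. (2023) use asymmetric confidence intervals for the problem with one budget. Slivkins (2013) studies individual budgets in advertising. Badanidiyuru et al. (2018) introduced bandits with knapsacks and gave worst-case bounds that are optimal up to logarithmic factors. Flajolet and Jaillet (2015) and Li et al. (2021) prove logarithmic bounds for that model, under nondegeneracy assumptions when there are several resources and consumption is random. They allow general vector costs, which we do not, but they do not identify the optimal coefficient. Burnetas et al. (2025) obtain optimal coefficients under side constraints with known consumption. Exchange arguments also appear in matroid bandits (Kveton et al., 2014), where the constraint applies to each round separately.

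Several ingredients come from ordinary bandits.

- The divergence $\mathcal K_j$ and the change of measure go back to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Ramdas (2026) characterizes the reward classes for which their bound is attainable, and discusses the difference between strict and non-strict alternatives.
- The factor $T$ in $Y_{j,n}$ follows Lai (1987), and the cap $B/K$ follows MOSS (Audibert & Bubeck, 2009).
- Garivier et al. (2022) combine a worst-case statistic with an empirical-divergence statistic.
- Honda and Takemura (2015) control the underestimation of a good arm through exponential moments of an empirical divergence.
- Exploration based on the remaining horizon appears in finite-horizon Gittins indices (Lattimore, 2016).

Our contribution is to tie the confidence level to each arm's residual budget and to analyze it level by level. This yields the formula $\mathcal L_f$ and bounds that are uniform in $f$.

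## 9. Conclusion and Future Directions

We determined the leading term of the optimal regret of budgeted MAB for every submodular budget system in the standard outcome models. One index algorithm attains it without knowing the minimum cost. With $\kappa=K$, the same algorithm has regret $O(\sigma\sqrt{KB}+K(1+\rho_*))$ on every instance.

The constant in Theorem 2 comes from a compactness argument and is not explicit. An explicit remainder for particular classes $\mathcal M_j$ would be useful. Our upper and lower bounds can also differ for classes with $\mathcal K_j<\mathcal K_j^>$. Finally, we do not know whether a uniform formula exists for spending constraints that are not submodular, where the greedy solution need not be optimal.
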